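\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\innerp}[2]{\langle #1,#2\rangle}
\newcommand{\gI}{\mathsf{I}}
\newcommand{\gJ}{\mathsf{J}}
\newcommand{\gL}{\mathsf{L}}
\DeclareMathOperator*{\mean}{mean}

\begin{document}

\begin{abstract}
We study how the clusters of the localmax attention dynamics of Cimeti\`ere, Chiri and Gharesifard can be controlled by adding tokens. The dynamics repeats one unmasked attention layer, with identity key-query matrix, a fixed positive scalar value matrix and no feed-forward part. We prove that prompts make it a universal approximator. Let inputs from a compact subset of $\real^k$ be padded with $29$ constant coordinates, and let $F$ be any continuous $\real^k$-valued function of a token and of the empirical measure of its sequence. Then one finite prompt, for all input sequences of all lengths, makes every input token converge to a point whose first $k$ coordinates are within $\eps$ of the value of $F$. The prompt tolerates perturbations of a size independent of $F$ and $\eps$, at an equal cost in accuracy. Our prompts are long lists of real vectors of large norm. The construction also works for hardmax, but there almost every prompt fails to approximate even the mean of the inputs. For softmax at fixed temperature it gives approximation in probability at a finite depth, after which the tokens collapse to one point.
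\end{abstract}

\title[Universal approximation by prompting localmax dynamics]{Universal approximation by prompting for localmax attention dynamics with identity weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The layers of a Transformer~\cite{Vaswani} can be viewed as the time steps of a system of interacting particles. Much of the resulting theory concerns a very simple case: the weights are shared across layers, the value matrix is a multiple of the identity, the key-query matrix is symmetric positive definite, and the feed-forward layers are removed. In this case, the rescaled tokens of the \emph{softmax dynamics} cluster at special points of a convex polytope~\cite{GLPR}. The same holds for the \emph{hardmax dynamics}, in which a token attends only to the tokens of maximal score~\cite{AFZ,AGR}.

Cimeti\`ere, Chiri and Gharesifard~\cite{CCG} introduced the \emph{localmax dynamics}, in which a token averages over all tokens whose score is close to the maximum. They showed that the convex hull of the tokens decreases to a polytope $K$, and they studied the quiescent sets around its vertices. One of their motivations was the limited expressivity of hardmax. They also singled out, as a problem of practical importance, the use of additional tokens to control where the clusters form. We determine here how much control such tokens give.

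Added tokens are known as a \emph{soft prompt}, and the problem is related to the literature on universal approximation. When the weights may be chosen, Transformers approximate all continuous permutation-equivariant maps on sequences of a fixed length~\cite{Yun}. They also approximate continuous functions of a token and an empirical measure, uniformly over all lengths~\cite{FHP}. When only the prompt may be chosen, universality has been proved for Transformers whose weights and feed-forward layers are designed for this purpose~\cite{Wang,Hu,Nakada}. Petrov, Torr and Bibi~\cite{PTB} show that one prefixed attention head approximates any continuous function of a \emph{single} token. For sequence-to-sequence maps, they use designed feed-forward layers and a depth linear in the sequence length. Hsu and Lai~\cite{HL} treat functions of a single query token with a random attention layer. In a different direction, Marcotte and Bruna~\cite{MB} interpolate finite collections of sequences by composing two frozen blocks in a task-dependent way.

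None of these results gives context-dependent maps for the models of the clustering theory. In those models there are no weights to design and no layers to arrange. The prompt obeys the same averaging rule as the inputs, and the output is a limit at infinite depth.

\subsection*{Statement of contributions}
We prove that, in dimension $d\ge k+29$, a prompt can place the first $k$ coordinates of the clusters according to any continuous permutation-equivariant rule, up to an arbitrarily small error (Theorem~\ref{thm:main}). The inputs range over a compact subset of $\real^k$ and are padded with constants. When the rule is a continuous function of the token and the empirical measure, one prompt serves all sequence lengths. This is the class of targets of~\cite{FHP}, now reached with identity weights and without feed-forward layers. After a linear change of embedding, the result extends to every key-query matrix whose symmetric part has at least $2(k+29)$ positive eigenvalues (Corollary~\ref{cor:A}). The main new tool is a configuration of tokens whose own motion imposes a time-dependent attention mask (Proposition~\ref{prop:skeleton}).

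We then make precise one sense in which localmax is more expressive than the two models between which it interpolates. For localmax, the prompts achieving a given accuracy contain an open set, and their effect is permanent. For hardmax such prompts exist, but for the mean of the inputs they form a null set once the required error is below $1/12$ (Theorem~\ref{thm:hardmax}). For softmax at fixed temperature, approximation is possible in probability at a finite depth, whereas the limit is always a single cluster (Theorem~\ref{thm:softmax}).

These are existence results. We make no attempt to keep the prompt short or its norm small.

\section{Prompted dynamics and problem statement}

Fix $\alpha>0$, and let $h=\alpha/(1+\alpha)$ and $\lambda=1-h$. We consider tokens in $\real^d$ following
\begin{equation}\label{eq:dyn}
x_i(t+1)=\lambda x_i(t)+\frac{h}{|C_i(t)|}\sum_{j\in C_i(t)}x_j(t),
\end{equation}
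where
\begin{equation}\label{eq:neigh}
C_i(t)=\Big\{j\;\Big|\;\max_{\ell}\innerp{x_i(t)}{x_\ell(t)}-\innerp{x_i(t)}{x_j(t)}\le\delta_i(t)\|x_i(t)\|\Big\}.
\end{equation}
We call $\innerp{x_i}{x_j}$ the \emph{score} of $j$ for $i$, and the left-hand side of the inequality in~\eqref{eq:neigh} its \emph{gap}. The localmax dynamics of~\cite{CCG}, with identity key-query matrix, is the case $\delta_i(t)\equiv\delta>0$. The hardmax dynamics is the case $\delta_i(t)\equiv0$. We allow arbitrary alignment sensitivity parameters $\delta_i(t)\in[\delta_-,\delta_+]$.

Let $\Omega\subset\real^k$ be compact and nonempty. Let $\mathcal P(\Omega)$ be the compact space of probability measures on $\Omega$, with the Wasserstein distance $W_1$. For $u\in\Omega^n$, we denote the empirical measure of $u_1,\dots,u_n$ by $\mu_u$. We embed $v\in\Omega$ as
\[
\iota(v)=(v,1,1,0,\dots,0)\in\real^d,
\]
and we let $\pi:\real^d\to\real^k$ be the projection on the first $k$ coordinates.

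\begin{definition}\longthmtitle{Prompted trajectory}
A \emph{prompt} is a finite list $p=(p_1,\dots,p_N)$ of vectors of $\real^d$. The trajectory of $u\in\Omega^n$ with prompt $p$ is the solution of~\eqref{eq:dyn} starting from $(\iota(u_1),\dots,\iota(u_n),p_1,\dots,p_N)$. Its first $n$ tokens are the \emph{inputs}.
\end{definition}

\begin{theorem}\longthmtitle{Universal control of the clusters}\label{thm:main}
For every $\alpha>0$ there is $c_\alpha>0$ with the following property. Let $d\ge k+29$ and $0\le\delta_-\le\delta_+$. Let $F:\Omega\times\mathcal P(\Omega)\to\real^k$ be continuous, and let $\eps>0$. Then there exist a prompt $p$ and a time $T$ such that the following holds for every prompt $p'$ of the same length with
\[
\rho:=\max_j\|p'_j-p_j\|\le c_\alpha\min(\delta_-,1).
\]
For all $n\ge1$, all $u\in\Omega^n$ and all parameters $\delta_i(t)\in[\delta_-,\delta_+]$, the trajectory of $u$ with prompt $p'$ satisfies
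\[
\|\pi x_i(t)-F(u_i,\mu_u)\|\le\eps+\rho\qquad\text{for all } i\in[n],\ t\ge T.
\]
If $\delta_->0$, then every token, including those of the prompt, converges at a geometric rate to a vertex of the limiting polytope.
\end{theorem}

For a fixed $n$, the theorem covers every continuous permutation-equivariant map $f:\Omega^n\to(\real^k)^n$. Indeed, $F(u_1,\mu_u):=f_1(u)$ is well defined and continuous on a compact subset of $\Omega\times\mathcal P(\Omega)$, and it extends by Tietze's theorem.

For a general key-query matrix $A$, the localmax dynamics uses the scores $\innerp{Ax_i}{x_j}$ and the threshold $\delta\|Ax_i\|$.

\begin{corollary}\longthmtitle{Other key-query matrices}\label{cor:A}
Let $\delta>0$, and let $A\in\real^{D\times D}$ have a symmetric part with at least $2(k+29)$ positive eigenvalues. There is an injective linear map $E:\real^{k+29}\to\real^D$, depending only on $A$ and $k$, with the following property. For all continuous $F$ and all $\eps>0$, some prompt makes the localmax dynamics with inputs $E\iota(u_i)$ converge, with
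\[
\Big\|\lim_{t\to\infty}\pi E^{-1}x_i(t)-F(u_i,\mu_u)\Big\|\le\eps
\]
for all $n$, all $u\in\Omega^n$ and all $i\in[n]$.
\end{corollary}

\begin{proof}
The symmetric part of $A$ is positive definite on a subspace of dimension $2(k+29)$. The skew-symmetric part vanishes, as a bilinear form, on some subspace of it of half the dimension. Hence there is $E$ with $E^TAE=\mathrm{Id}$. Tokens in the range of $E$ stay there. Their coordinates follow~\eqref{eq:dyn} with $\delta_i(t)=\delta\|AEx_i(t)\|/\|x_i(t)\|$, the value being irrelevant if $x_i(t)=0$. Since $AE$ is injective, these parameters lie between two positive constants, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Motivations}
Some additional coordinate is necessary in Theorem~\ref{thm:main}. Suppose that a token $x$ stays within distance $1$ of a point $v$ with $\|v\|\ge\delta_++5$, and that another token stays within distance $1$ of $2v$. Then every neighbor $x_j$ of $x$ satisfies $\innerp{x/\|x\|}{x_j}\ge\|x\|+1$. So $\|x\|$ grows by at least $h$ at every step, which is absurd. If all coordinates were read out, even the identity map of a large ball could therefore not be approximated.

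Two further obstacles are easiest to see for hardmax. First, a token that strictly prefers $x_j$ to itself has a smaller norm than $x_j$. Information thus flows from larger tokens to smaller ones, whereas we need it to leave the inputs and later return to them. Second, if the only neighbor of a token is a token attending only to itself, this remains so forever. A token therefore cannot consult two stationary parts of the prompt in succession.

We overcome these obstacles by working at two scales. At the macro level, stacks of prompt tokens act as stationary attractors that disappear at prescribed times. They steer three groups of tokens so that the groups attend to one another in a cycle. At the micro level, much smaller coordinates decide which members of a group are attended to, and they carry the computation.

\section{Macro-level construction: routing the attention}\label{sec:macro}

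We use three \emph{groups}: the inputs $\gI$, the counters $\gJ$ and the collector $\gL$. We also use seventeen \emph{beacons}, numbered from $1$ to $17$. The following schedule gives the \emph{source} to which each group should attend at each time:
\begin{equation}\label{eq:schedule}
\begin{array}{c|ccccccccccccc}
t&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
\gI&5&6&7&7&8&9&9&9&9&9&10&\gL&17\\
\gJ&3&3&3&4&\gI&11&12&12&13&16&16&16&16\\
\gL&1&1&1&1&1&1&1&2&\gJ&14&14&15&16
\end{array}
\end{equation}
For $b\le15$, let $\tau_b$ be the last time at which $b$ appears in~\eqref{eq:schedule}, and let $\tau_{16}=\tau_{17}=\infty$. Beacon $b$ is \emph{active} at time $t$ if $t\le\tau_b$.

To make a beacon $b\le15$ disappear, we represent it by \emph{copies} $(b,0),\dots,(b,\tau_b)$, which leave one at a time toward a distant \emph{sink}. The \emph{units} are the three groups, the copies, the beacons $16$ and $17$, and the sink. For $0\le t\le12$, the source $\sigma(U,t)$ of a unit $U$ is defined as follows:
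\begin{itemize}
\item a group follows~\eqref{eq:schedule}, where an entry $b\le15$ stands for the copy $(b,t)$;
\item the source of the copy $(b,s)$ is $(b,t)$ if $t<s$, and the sink if $t\ge s$;
\item the beacons $16$ and $17$ and the sink are their own sources.
\end{itemize}
A unit is \emph{absent} at time $t$ if it is the sink or a copy $(b,s)$ with $s<t$. Otherwise it is \emph{present}.

\begin{proposition}\longthmtitle{Realization of the schedule}\label{prop:skeleton}
There is $c>0$, depending only on $\alpha$, with the following property. For all large $R$, there are vectors $y_U(0)\in\real^{18}$ of norm at most $R^9$ and first coordinate at most $1/c$, with $y_\gI(0)=(1,0,\dots,0)$, such that the solution of
\[
y_U(t+1)=\lambda y_U(t)+hy_{\sigma(U,t)}(t)
\]
satisfies the following for $0\le t\le12$, $(U,t)\ne(\gI,0)$ and $V=\sigma(U,t)$.
\begin{enumerate}
\item If $U$ is present, then $cR^4\le\|y_U(t)\|\le R^4/c$.
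\item For every unit $U'\ne V$, we have $\innerp{y_U(t)}{y_V(t)-y_{U'}(t)}\ge cR^8$. The bound improves to $cR^9$ if $V$ or $U'$ is absent, and to $cR^{18}$ if $U$ is absent.
\item If $t=12$, then $\innerp{y_U(t)}{y_V(t)}\ge cR^4\|y_V(t)\|$.
\end{enumerate}
\end{proposition}

We first treat an idealized system in which inactive beacons are simply deleted. Given vectors $B_1,\dots,B_{17}$, set
\[
X_\gI(0)=0,\qquad X_\gJ(0)=B_3/2,\qquad X_\gL(0)=B_1/2.
\]
For each group $U$, let $X_U(t+1)$ be $\lambda X_U(t)$ plus $h$ times the vector of its source in~\eqref{eq:schedule} at time $t$. In this system each beacon is its own source.

\begin{lemma}\label{lem:routing}
There are $B_1,\dots,B_{17}\in\real^{17}$, depending only on $\alpha$, such that the following holds for $0\le t\le12$. Consider the list of the three vectors $X_U(t)$ and the vectors of the active beacons. Each vector of the list, except $X_\gI(0)$, has a positive inner product with its source. This inner product is strictly larger than its inner product with any other member of the list.
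\end{lemma}

\begin{proof}
Choose $\max\{1-\lambda^{12}/2,\,1/(1+\lambda)\}<\gamma'<\gamma<1$. For $i\le j$, define $\gamma_{ij}$ as follows. Let $\gamma_{ii}=1$. Let $\gamma_{ij}=\gamma$ for the arrows $i\to j$ in
\begin{gather*}
1\to2\to12,\qquad 3\to4\to7,\qquad 11\to12\to13\to16,\\
5\to6\to7\to8\to9\to10\to14\to15\to16.
\end{gather*}
Let $\gamma_{ij}=\gamma'$ for $(i,j)=(7,11),(12,14),(14,17)$, and let $\gamma_{ij}=0$ otherwise. We prescribe
\[
\innerp{B_i}{B_j}=\gamma_{ij}M^i\qquad(i\le j).
\]
After normalization of the diagonal, the off-diagonal entries of this matrix are at most $M^{-1/2}$. It is therefore a Gram matrix for large $M$.

Every vector of the list is a combination $Y=\sum_jY_jB_j$, with nonnegative coefficients independent of $M$. By induction, the coefficients of $X_U(t)$ have sum at most $1-\lambda^t/2<\gamma'$. Call the largest $i$ with $Y_i>0$ the \emph{leading index} of $Y$. If $X$ has leading index $i$, then
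\[
\frac{\innerp{X}{Y}}{X_iM^i}\longrightarrow\Gamma_i(Y):=\sum_{j\ge i}\gamma_{ij}Y_j\qquad\text{as }M\to\infty.
\]
It thus suffices to check that the source of $X$ is the unique maximizer of $\Gamma_i$ on the list, with a positive value. We have $\Gamma_i<\gamma'$ on the three groups. On $B_j$, the value of $\Gamma_i$ is $\gamma_{ij}$ if $j\ge i$, and $0$ otherwise. This settles the case where $X$ is an active beacon.

The leading indices of the groups are
\[
\begin{array}{c|ccccccccccccc}
t&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
\gI&-&5&6&7&7&8&9&9&9&9&9&\mathbf{10}&14\\
\gJ&3&3&3&3&\mathbf{4}&7&11&12&12&13&16&16&16\\
\gL&1&1&1&1&1&1&1&1&\mathbf{2}&12&14&14&15
\end{array}
\]
For each entry $i$ that is not in bold, the corresponding entry of~\eqref{eq:schedule} is the unique active $j\ge i$ with the largest $\gamma_{ij}$, and this value is at least $\gamma'$. The value $\gamma'$ occurs for $(\gJ,5)$, $(\gL,9)$ and $(\gI,12)$, when the beacons $8$, $13$ and $15$, respectively, have just become inactive.

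For the bold entries we have $\Gamma_i(Y)=Y_i+\gamma Y_j$, with $(i,j)=(4,7)$, $(2,12)$ or $(10,14)$. Both beacons $i$ and $j$ are inactive, so $\Gamma_i$ vanishes on the active beacons. The pair $(Y_i,Y_j)$ equals $(h,0)$ for the attending group, $(0,1-\lambda^2)$ for its source, and $(0,0)$ for the third group. Since $\gamma(1-\lambda^2)=\gamma(1+\lambda)h>h$, the source is again the unique maximizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:skeleton}]
We write $y_U=(f_U,R^4X_U)$ with $f_U\in\real$ and $X_U\in\real^{17}$, and we call $f_U$ the \emph{fuse}. The sink has $f=-R^9$ and $X=0$.

\textbf{The last seventeen coordinates:} The groups start as in Lemma~\ref{lem:routing}, and the beacons $16$ and $17$ start at $B_{16}$ and $B_{17}$. The copy $(b,s)$ starts at $(1+\kappa(\tau_b-s))B_b$, where $\kappa>0$ is small. For $t\le s$, this copy is at $m_s(t)B_b$ with $1\le m_s(t)\le1+11\kappa$. The present copies of $b$ have had the same sources so far, and hence
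\[
m_s(t)-m_{s'}(t)=\lambda^t\kappa(s'-s)\qquad(t\le s<s').
\]
Thus $(b,t)$ is the longest present copy of $b$. Note also that $b$ has a present copy exactly when it is active.

All present vectors are within $O(\kappa)$ of those of Lemma~\ref{lem:routing}. Fix $\kappa$ so small that the strict inequalities of that lemma persist. Let $U$ be present and not of the form $(b,t)$, with $(U,t)\ne(\gI,0)$. Then $V$ is the unique present unit maximizing $\innerp{X_U}{X_V}$, and this maximum is positive. None of these quantities depends on $R$. The vectors $X_U(t)$ of present units are nonzero, except $X_\gI(0)$.

\textbf{The fuse:} Let $\phi_t=\lambda^{13}(h/2)^t$, and define backward in time
\[
f_s(s)=-\phi_s,\qquad f_s(t)=\lambda^{-1}\big(f_s(t+1)+h\phi_t\big)\quad(t<s).
\]
We have $f_s(s-1)=h\phi_{s-1}/(2\lambda)>0$, and so $f_s(t)>0$ for all $t<s$. Give the copy $(b,s)$ the initial fuse $f_s(0)$. Since $f_s(t+1)=\lambda f_s(t)+hf_t(t)$, its fuse at time $t\le s$ is $f_s(t)$.

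Give the groups and the beacons $16$ and $17$ the initial fuse $1$. By induction, their sources have fuse at least $-\phi_0$, and their own fuse is at least $\lambda^t-\phi_0>0$ for $t\le12$. In summary, the fuses of present units are nonzero and independent of $R$, and they are negative exactly for the copies $(b,t)$. An absent copy $(b,s)$ has fuse $-(1-\lambda^{t-s})R^9+O(1)$, where $1\le t-s\le12$.

\textbf{Conclusion:} Item (1) and the bounds on $y_U(0)$ are now clear. The last seventeen coordinates contribute $O(R^8)$ to every inner product. Suppose that $U$ has positive fuse. Its inner products with absent units are negative and of order $R^9$. Among present units, it prefers its source by a margin of order $R^8$, by the first part of the proof.

Suppose instead that $U$ has negative fuse, so that its source is the sink. The fuse of the sink is lower than every other fuse by at least $\lambda^{12}R^9-O(1)$. This gives a margin of order $R^9$ if $U=(b,t)$, and of order $R^{18}$ if $U$ is absent. Item (2) follows.

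At time $12$ all copies are absent. Then $\innerp{y_U}{y_V}/\|y_V\|$ is positive, and it is of order $R^4$ for present $U$ and of order $R^9$ for absent $U$. This proves item (3).
\end{proof}

\section{Micro-level construction: reading the context}\label{sec:micro}

We now design the computation that is run along the schedule. Its outline follows~\cite{Yun}: quantize the inputs, encode the context, and look up the answer. Prompt tokens serve as lookup tables, as in~\cite{PTB}. We select pairs of labels with the moment curve, a device used for sparse averaging in~\cite{SHT}.

\begin{definition}\longthmtitle{Reading}
Fix a tolerance $\zeta>0$. A vector $w\in\real^{10}$ \emph{reads} a finite family $(w_j)$ when it is replaced by $w+\alpha\mean_{j\in C}w_j$. Here $C$ is any set of indices that contains all maximizers of $\innerp{w}{w_j}$, and only indices for which this quantity is within $\zeta$ of its maximum.
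\end{definition}

The data of the computation are an $\eta$-net $\omega_1,\dots,\omega_m$ of $\Omega$, four finite families $\mathcal T_0,\mathcal T_1,\mathcal T_2,\mathcal Z$ in $\real^{10}$, and the initial vectors of finitely many counters and of one collector. The family $\mathcal T_0$ is indexed by $[m]$. A \emph{run} on $u\in\Omega^n$ starts with the input vectors $w_1=\dots=w_n=0$ and has six steps:
\begin{enumerate}
\item input $i$ adds $\alpha$ times the mean of $\mathcal T_0$ over an arbitrary nonempty set $S_i\subset\{a\mid\|u_i-\omega_a\|\le2\eta\}$;
\item each input reads $\mathcal T_1$;
\item each counter reads the inputs;
\item each counter reads $\mathcal T_2$;
\item the collector reads the counters;
\item each input reads the collector.
\end{enumerate}

\begin{proposition}\longthmtitle{A computation valid for all lengths}\label{prop:program}
Given $F$ and $\eps$, one can choose $\eta\in(0,1]$, $\zeta>0$, the data above, and values $F_z\in\real^k$ for $z\in\mathcal Z$, so that:
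\begin{enumerate}
\item $\innerp{z}{z-z'}\ge1/2$ for all distinct $z,z'\in\mathcal Z$;
\item at the end of any run, on any sequence $u$ of any length, each input $i$ has some $z\in\mathcal Z$ with
\[
\innerp{w_i}{z-z'}\ge1/4\ \text{ for all }z'\in\mathcal Z\setminus\{z\},\qquad\|F_z-F(u_i,\mu_u)\|\le\eps/2.
\]
\end{enumerate}
\end{proposition}

A counter will compare the frequencies of two labels, and its result is meaningless if neither label occurs. The next lemma shows that this causes no harm.

\begin{lemma}\label{lem:pairs}
Let $\nu,\nu'$ be probability vectors on $[m]$, and let $0<\xi'\le1/4$. Suppose that
\[
\Big|\frac{\nu_b}{\nu_a+\nu_b}-\frac{\nu'_b}{\nu'_a+\nu'_b}\Big|\le\xi'
\]
for all $a\ne b$ for which both denominators are positive. Then $\|\nu-\nu'\|_1\le32m\xi'$.
\end{lemma}

\begin{proof}
Let $a$ maximize $\nu_a$, and let $a'$ maximize $\nu'_{a'}$. If $a\ne a'$, the assumption applies to this pair and gives $\nu'_a/(\nu'_a+\nu'_{a'})\ge1/4$. So $\nu'_a>0$ in all cases. The assumption then applies to $(a,b)$ for every $b\ne a$, and both fractions lie in $[0,3/4]$. On this interval $s\mapsto s/(1-s)$ is $16$-Lipschitz, which gives $\|\nu/\nu_a-\nu'/\nu'_a\|_1\le16m\xi'$. Both vectors have $\ell^1$-norm at least $1$, so normalizing them at most doubles their distance.
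\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
Choose $\eta\le1$ so that $F$ varies by at most $\eps/2$ when each of its arguments moves by at most $5\eta$. Take an $\eta$-net with $m\ge2$, repeating a point if necessary. Let $e_1,\dots,e_{10}$ be the standard basis. We fix $\xi>0$ with
\[
\xi\le\frac14,\qquad\alpha^2\xi\le\frac18,\qquad\xi':=\frac{4\xi}{\alpha}\le\frac14,\qquad32m\xi'\operatorname{diam}\Omega\le\eta.
\]
The tolerance $\zeta\le\xi^2$ will be small enough for Steps 2 and 3.

\textbf{Steps 1 and 2:} Let $c_1,\dots,c_m$ be linearly independent over $\mathbb Q$. The means $c_S=\mean_{a\in S}c_a$ are then distinct for distinct nonempty sets $S\subset[m]$. The entries of $\mathcal T_0$ are $\alpha^{-1}(c_ae_1+e_2)$, so Step 1 gives $w_i=c_{S_i}e_1+e_2$. For each nonempty $S\subset[m]$, with $a=\min S$, the family $\mathcal T_1$ has the entry
\[
c_Se_1-\tfrac12c_S^2e_2+\alpha^{-1}(ae_3+a^2e_4+a^3e_5+a^4e_6).
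\]
Its inner product with $w_i$ is $\frac12c_{S_i}^2-\frac12(c_S-c_{S_i})^2$, so for small $\zeta$ only $S=S_i$ is selected. After Step 2, coordinates $3$ to $6$ of input $i$ are $(a_i,a_i^2,a_i^3,a_i^4)$, where the \emph{label} $a_i=\min S_i$ satisfies $\|u_i-\omega_{a_i}\|\le2\eta$. Let $\nu$ be the empirical distribution of the labels.

\textbf{Step 3:} There is one counter for each pair $a<b$ in $[m]$. Choose $r_{ab}>0$ so that the intervals $D_{ab}=r_{ab}+\alpha[1,m]$ are at mutual distance at least $1$. Write $-(s-a)^2(s-b)^2=\sum_{\ell=0}^4q_\ell s^\ell$, and note that $q_1=2ab(a+b)>0$. The counter $(a,b)$ starts at
\[
\frac{r_{ab}}{q_1}\sum_{\ell=1}^4q_\ell e_{2+\ell}+e_7.
\]
Up to an additive constant, its inner product with input $i$ is $r_{ab}/q_1$ times the integer $-(a_i-a)^2(a_i-b)^2$. For small $\zeta$, it therefore selects exactly the maximizers. Its seventh coordinate remains $1$, and its third coordinate becomes $r_{ab}+\alpha\theta_{ab}\in D_{ab}$, where $\theta_{ab}$ is the mean label of the selected inputs. In particular,
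\begin{equation}\label{eq:theta}
\theta_{ab}=a+(b-a)\frac{\nu_b}{\nu_a+\nu_b}\qquad\text{if }\nu_a+\nu_b>0.
\end{equation}

\textbf{Step 4:} Let $\mathcal G$ be a finite $\xi$-dense subset of $\bigcup D_{ab}$, and let $(c'_g)_{g\in\mathcal G}$ be linearly independent over $\mathbb Q$. The entries of $\mathcal T_2$ are $ge_3-\frac12g^2e_7+c'_ge_8$ for $g\in\mathcal G$. Up to a constant, their inner products with the counter $(a,b)$ are $-\frac12(g-r_{ab}-\alpha\theta_{ab})^2$. Since $\zeta\le\xi^2$, the selected set $\Sigma_{ab}$ satisfies
\begin{equation}\label{eq:grid}
|g-r_{ab}-\alpha\theta_{ab}|\le2\xi\qquad\text{for all }g\in\Sigma_{ab}.
\end{equation}
In particular $\Sigma_{ab}\subset D_{ab}$. We call any family $\Sigma=(\Sigma_{ab})$ of nonempty sets $\Sigma_{ab}\subset\mathcal G\cap D_{ab}$ an \emph{outcome}. There are finitely many outcomes.

\textbf{Steps 5 and 6:} The collector starts at $e_9$. It is orthogonal to all counters, and so it selects them all. After Step 6, input $i$ has ninth coordinate $\alpha$ and tenth coordinate $0$. Its third coordinate is
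\[
a_i+\alpha^2\mean_{a<b}\Big(r_{ab}+\alpha\theta_{ab}+\alpha\mean_{g\in\Sigma_{ab}}g\Big).
\]
By~\eqref{eq:grid}, the pair $\tilde w_i$ formed by its third and eighth coordinates is within $2\alpha^2\xi\le1/4$ of
\[
v(a_i,\Sigma):=\Big(a_i+\alpha^2(1+\alpha)\mean_{a<b}\mean_{g\in\Sigma_{ab}}g,\ \ \alpha^3\mean_{a<b}\mean_{g\in\Sigma_{ab}}c'_g\Big).
\]
The second component determines $\Sigma$, because the $c'_g$ are independent and the $D_{ab}$ are disjoint. We multiply the $c'_g$ by a large common factor, which changes none of the selections, so that distinct outcomes give second components at distance at least $1$. The points $v(a,\Sigma)$ are then at mutual distance at least $1$.

\textbf{The final table:} For each label $a$ and each outcome $\Sigma$, with $v=v(a,\Sigma)=(v_1,v_2)$, the family $\mathcal Z$ has the entry
\[
z=v_1e_3+v_2e_8-\frac{\|v\|^2}{2\alpha}e_9+s_ze_{10}.
\]
The numbers $s_z$ are chosen so that all entries have the same norm. Then $\innerp{z}{z-z'}=\frac12\|z-z'\|^2\ge\frac12$, which is item (1). Moreover,
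\[
\innerp{w_i}{z}=\tfrac12\|\tilde w_i\|^2-\tfrac12\|\tilde w_i-v\|^2.
\]
Hence the entry indexed by $(a_i,\Sigma)$ beats all others by at least $\frac12(\frac9{16}-\frac1{16})=\frac14$.

If the pair $(a,\Sigma)$ occurs for an index $j$ in some run on some sequence $u'$, we fix one such occurrence and set $F_z=F(u'_j,\mu_{u'})$. Otherwise we set $F_z=0$. Suppose that the same pair occurs for the index $i$ in a run on $u$. Then $\|u_i-u'_j\|\le4\eta$. By~\eqref{eq:grid}, the values of $\theta_{ab}$ in the two runs differ by at most $\xi'$. By~\eqref{eq:theta} and Lemma~\ref{lem:pairs}, the two label distributions satisfy $\|\nu-\nu'\|_1\le32m\xi'$. Therefore
\[
W_1(\mu_u,\mu_{u'})\le4\eta+\|\nu-\nu'\|_1\operatorname{diam}\Omega\le5\eta,
\]
and item (2) follows from the choice of $\eta$.
\end{proof}

\section{Quiescent classes and proof of the main result}\label{sec:proof}

It remains to combine the two levels and to show that the output survives at infinite depth. Arriving tokens displace the token that attracts them, and the number of inputs is unbounded. The following lemma bounds this displacement independently of the number of tokens. It is in the spirit of the quiescent sets of~\cite{CCG}, and its first phase is the straight-line motion known for hardmax~\cite{AGR}.

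\begin{lemma}\longthmtitle{Quiescent classes}\label{lem:capture}
Let $\delta_+>0$, $c_0>0$, $r=\delta_+/c_0$ and $\Lambda>r+\delta_+$. Suppose that at time $t_0$ the tokens are partitioned into classes, each with a distinguished token at a position $z\ne0$. Let $H$ be the convex hull of the class at that time, and let $D=\max_{y\in H}\|z-y\|$. Assume that, in every class, every token $x$ satisfies:
\begin{itemize}
\item[(a)] $\innerp{x}{z-y}\ge c_0D\|x\|$ for every non-distinguished token $y$ of the class;
\item[(b)] $\innerp{x}{z-y}\ge\Lambda\|x\|$ for every token $y$ outside the class;
\item[(c)] $\innerp{x}{z}\ge\Lambda\|z\|$.
\end{itemize}
For each class, let $s_*$ be the least integer $s\ge0$ with $\lambda^sD\le r$. Then its token starting at $y$ is at $z+\lambda^s(y-z)$ at time $t_0+s$ for $s\le s_*$, and stays in $z+\lambda^{s_*}(H-z)$ afterwards. If $\Lambda\delta_-\ge4r^2$, then each class converges at a geometric rate to a single point, which is a vertex of the limiting polytope.
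\end{lemma}

\begin{proof}
By convexity, (a)--(c) hold for all $x\in H$, and (b) holds for all $y$ in the hull of another class. By (c), $\|x\|\ge\Lambda$ on $H$.

We prove the first claim by induction on $s$, for all classes at once. If it holds at time $t_0+s$, then every class lies in its own set $H$, and its distinguished token is within $r$ of $z$. For a token $x$ of the class, every outside token therefore has gap at least $(\Lambda-r)\|x\|>\delta_+\|x\|$. So the class attends only to itself, and its convex hull does not grow. If $s<s_*$, its non-distinguished tokens have gap at least $c_0\lambda^sD\|x\|>\delta_+\|x\|$, and the whole class attends only to $z$. This completes the induction.

Now assume $\Lambda\delta_-\ge4r^2$ and $s\ge s_*$, so that the class lies within $r$ of $z$. Write $\hat x=x/\|x\|$, and let $j$ maximize $\innerp{z}{x_j}$ over the class. For all $i,\ell$ in the class,
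\[
\innerp{\hat x_i}{x_\ell-x_j}\le\innerp{\hat x_i-\hat z}{x_\ell-x_j}\le\frac{2r}{\Lambda}\cdot2r\le\delta_-.
\]
Hence $j$ is a neighbor of every token of the class. If the class has $q$ tokens, each update gives weight at least $h/q$ to $x_j$, so the diameter is multiplied by at most $1-h/q$. The nested hulls thus shrink geometrically to a point $x$. For the limit $y$ of any other class, $\innerp{x}{x-y}\ge(\Lambda-r)\|x\|>0$. So $x$ is a vertex of the convex hull of the limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta_+>0$. Fix the data of Proposition~\ref{prop:program}, and let $R$ be large. Constants in $O(\cdot)$ may depend on these data, on $\alpha$ and on $\delta_\pm$, but not on $n$, $u$ or $R$. We divide the proof into four parts.

\textbf{The prompt:} We split the first $k+29$ coordinates into a \emph{data part} in $\real^{k+1}$, a \emph{routing part} in $\real^{18}$ and a \emph{work part} in $\real^{10}$. Any further coordinates of the prompt are zero. Each token belongs to a unit $U$ and has initial routing part $y_U(0)$. The inputs form the unit $\gI$, which is consistent with the definition of $\iota$. The other units make up the prompt $p=p^R$:
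\begin{center}\small
\begin{tabular}{llll}
\toprule
unit&tokens&data part&work part\\\midrule
$(5,0)$&one per entry $w_a$ of $\mathcal T_0$&$R(\omega_a,1-\frac12\|\omega_a\|^2)$&$R^3w_a$\\
$(6,1)$&one per entry $w$ of $\mathcal T_1$&$0$&$R^3w$\\
$(11,5)$&one per entry $w$ of $\mathcal T_2$&$0$&$R^3w$\\
$\gJ$&one per counter $w$&$0$&$R^3w$\\
$\gL$&the collector $w$&$0$&$R^3w$\\
$17$&one per $z\in\mathcal Z$&$(F_z,0)$&$R^3z$\\
any other&one&$0$&$0$\\\bottomrule
\end{tabular}
\end{center}
Let $x(t)$ be the trajectory with prompt $p'$, and let $C_i(t)$ be its neighborhoods. Define the \emph{nominal} trajectory $\bar x(t)$ by applying~\eqref{eq:dyn}, with these same sets $C_i(t)$, to the initial condition with prompt $p$. Since the updates are convex combinations, $\|x_i(t)-\bar x_i(t)\|\le\rho$ for all $i$ and $t$. For the same reason, all data parts are $O(R)$ and all work parts are $O(R^3)$.

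\textbf{The schedule is followed:} We claim that, for $t\le12$, each token of a unit $U$ has nominal routing part $y_U(t)$ and attends only to tokens of $\sigma(U,t)$. The two statements at time $t$ imply the first one at time $t+1$. It therefore suffices to deduce the second from the first.

For an input at time $0$, the token $a$ of $(5,0)$ has score
\[
R\big(1+\tfrac12\|u_i\|^2-\tfrac12\|u_i-\omega_a\|^2\big)+O(1).
\]
This is at least $R/2-O(1)$ for some $a$. All other scores are at most $O(1)$, and so is the threshold in~\eqref{eq:neigh}. Thus $C_i(0)$ is a nonempty set of tokens $a$ of $(5,0)$, all satisfying $\|u_i-\omega_a\|\le2\eta$.

In all other cases we use Proposition~\ref{prop:skeleton}(2). The data and work parts contribute $O(R^6)$ to the scores. The perturbation changes a score by at most $C\rho R^4$ if both tokens are present, and by at most $C\rho R^9$ in general, where $C$ depends only on $\alpha$. If $c_\alpha$ is small and $R$ is large, the margins of that proposition therefore persist with $c/2$ in place of $c$. The threshold in~\eqref{eq:neigh} is $O(R^4)$ for present tokens and $O(R^9)$ for absent ones. This proves the claim.

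\textbf{The computation is carried out:} Consider a token $i$, other than an input at time $0$, whose source has several tokens. Both units are then present. The tokens of the source have the same nominal routing part, so their nominal scores differ only through the data and work parts. Every member of $C_i(t)$ has a nominal score within $O(R^4)$ of the nominal maximum. Conversely, every nominal maximizer has an actual gap of at most
\[
2C\rho R^4\le\tfrac12c\,\delta_-R^4\le\delta_-\|x_i(t)\|,
\]
provided that $c_\alpha\le c/(4C)$. It therefore belongs to $C_i(t)$.

By Proposition~\ref{prop:program}(1), each token of unit $17$ prefers itself to the other tokens of that unit by a nominal margin of at least $R^6/2-O(1)$. It attends only to itself and does not move.

For the tokens of the groups and of the present copies, write the nominal work part at time $t$ as $R^3\lambda^tw$. Since $h/\lambda=\alpha$, attending to a set $C$ of such tokens replaces $w$ by $w+\alpha\mean_{j\in C}w_j$. Call a token \emph{blank} if its nominal data and work parts vanish. Attending to a blank token leaves $w$ unchanged and multiplies the nominal data part by $\lambda$. The tokens in the last row of the table stay blank, because their sources are also in that row.

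It follows that, for $t\le11$, the vectors $w$ change only through the updates at times $0,1,4,5,8,11$. These correspond to the six steps of a run. Step 1 was checked above, and the source in Step 6 is a single token. At times $1$ and $5$ the source has zero nominal data part, and at times $4$ and $8$ the attending tokens do. At these four times, the nominal scores within the source are thus exactly $R^6\lambda^{2t}\innerp{w}{w_j}$ plus a common constant. So $C_i(t)$ contains all maximizers of $\innerp{w}{w_j}$, and only indices within $O(R^{-2})\le\zeta$ of the maximum. The updates therefore form a run.

By Proposition~\ref{prop:program}(2), at time $12$ each input $i$ prefers one token $z$ of unit $17$ to the others by a nominal margin of at least $\lambda^{12}R^6/4-O(R)$. This token satisfies $\|F_z-F(u_i,\mu_u)\|\le\eps/2$.

\textbf{The output is permanent:} At time $12$, each token has exactly one neighbor. This neighbor is the sink, the beacon $16$ or a token of unit $17$, and it is its own neighbor. We partition the tokens according to their neighbor, which we take as the distinguished token of the class.

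We check the assumptions of Lemma~\ref{lem:capture}. The non-distinguished tokens of a class are not in the unit of the distinguished one. In the class of the sink, their gaps are at least $cR^{18}/2$, and $D\|x\|=O(R^{18})$. In the other classes, their gaps are at least $cR^8/2$, and $D\|x\|=O(R^8)$. So (a) holds with some $c_0>0$ independent of $n$, $u$ and $R$. The gap of an outside token, divided by $\|x\|$, is at least of order $R^2$. By Proposition~\ref{prop:skeleton}(3), $\innerp{x}{z}/\|z\|$ is at least of order $R^4$. Hence (b) and (c) hold for any prescribed $\Lambda$ once $R$ is large. If $\delta_->0$, we take $\Lambda\ge4r^2/\delta_-$, and the lemma gives the convergence statement.

A class containing an input has $D$ of order $R^4$. Hence $s_*=O(\log R)$ and $\lambda^{s_*}=O(R^{-4})$. All data parts are $O(R)$, so for $t\ge12+s_*$ we obtain
\[
\|\pi x_i(t)-F_z\|\le\rho+O(R^{-3}).
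\]
It remains to fix $R$ so large that the last term is at most $\eps/2$.
\end{proof}

\section{Comparison with the hardmax and softmax dynamics}\label{sec:comparison}

Theorem~\ref{thm:main} includes hardmax, but with $\rho=0$, since Steps 3 and 5 then rely on exact ties. The next result shows that no construction can avoid this fragility. Its proof adapts the generic uniqueness of maximizers in~\cite[Lemma~2.1]{AGR} to the case where only the prompt is generic.

\begin{theorem}\longthmtitle{Almost no hardmax prompt computes the mean}\label{thm:hardmax}
Let $\delta_i(t)\equiv0$, $d\ge k+2$, $\Omega=[0,1]^k$ and $F(v,\mu)=\int v'\,d\mu(v')$. For every $N\ge1$, for Lebesgue almost every prompt in $(\real^d)^N$, and for all $t$,
\[
\sup_{u\in\Omega^3}\|\pi x_1(t)-F(u_1,\mu_u)\|\ge\frac1{12}.
\]
\end{theorem}

\begin{proof}
Let $a=(\frac12,0,\dots,0)$ and $b=(1,0,\dots,0)$, and consider first the input sequence $(a,b)$. Let $\Pi$ be a finite, possibly empty, product of matrices $\lambda\,\mathrm{Id}+hS$. Here $S$ is the stochastic $0$--$1$ matrix of a map from $[N+2]$ to itself whose only cycles are fixed points. Each factor is triangular after a reordering of the indices, with a positive diagonal. So $\Pi$ is stochastic and invertible.

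For any $i$ and any $j\ne\ell$, consider the following polynomial in the prompt:
\[
\innerp{(\Pi x(0))_i}{(\Pi x(0))_j-(\Pi x(0))_\ell}=\innerp{v+P}{v'+P'}.
\]
Here $v,v'$ are linear combinations of the two inputs, and $P,P'$ are linear combinations of the prompt tokens. If $P\equiv0$, then $v$ lies on the segment $[\iota(a),\iota(b)]$ and is nonzero. If $P'\equiv0$, then $v'$ is a nonzero multiple of $\iota(b)-\iota(a)$, because rows $j$ and $\ell$ of $\Pi$ are distinct and have the same sum.

The polynomial is therefore not identically zero. It has a nonzero quadratic part if neither $P$ nor $P'$ vanishes, and a nonzero linear part if exactly one of them does. If both vanish, it is a nonzero constant, since $\innerp{v}{\iota(b)-\iota(a)}\ge1/4$.

There are countably many such polynomials, so almost every prompt is a zero of none of them. For such a prompt, we see by induction that $x(t)=\Pi x(0)$ for some $\Pi$ as above, and that all maximizers are unique. The induction uses that a unique maximizer $j\ne i$ has $\|x_j\|>\|x_i\|$, which excludes nontrivial cycles.

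When all maximizers are unique, duplicating a token changes no trajectory. The sequences $(a,a,b)$ and $(a,b,b)$ thus give the same $x_1(t)$, while their means are at distance $1/6$.
\end{proof}

We finally consider the softmax dynamics at a fixed inverse temperature $\beta>0$:
\begin{equation}\label{eq:softmax}
x_i(t+1)=\lambda x_i(t)+h\sum_j\frac{e^{\beta\innerp{x_i(t)}{x_j(t)}}}{\sum_\ell e^{\beta\innerp{x_i(t)}{x_\ell(t)}}}\,x_j(t).
\end{equation}

\begin{theorem}\longthmtitle{Softmax is universal in probability at finite depth}\label{thm:softmax}
Let $d\ge k+29$, let $F$ be continuous, and let $\eps>0$. For every Borel probability measure on $\bigsqcup_{n\ge1}\Omega^n$, there are a prompt and a time $T$ such that, under~\eqref{eq:softmax},
\[
\max_{i\in[n]}\|\pi x_i(T)-F(u_i,\mu_u)\|\le\eps
\]
with probability at least $1-\eps$. On the other hand, for every prompt and every input sequence, all tokens converge to a common point.
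\end{theorem}

\begin{proof}
Take the prompt $p^R$ of Section~\ref{sec:proof}, with $\delta_-=0$ and $\delta_+=1$, and let
\[
T_R=12+\lceil2\log R/\log(1/\lambda)\rceil.
\]
Fix $u$, and let $\bar x(t)$ be its hardmax trajectory. In this proof, constants may depend on $u$.

Every class with more than one token has $D$ at least of order $R^4$, whereas $\lambda^{T_R-12}$ is of order $R^{-2}$. For large $R$, the straight-line motion of Lemma~\ref{lem:capture} thus lasts until time $T_R$. It follows that
\[
\|\pi\bar x_i(T_R)-F(u_i,\mu_u)\|\le\eps/2+O(R^{-1}).
\]

Up to time $T_R$, every gap of $\bar x$ is either zero or at least $c_uR$, for some $c_u>0$. Indeed, the run performed by hardmax selects exactly the maximizers, so it does not depend on $R$. In its six steps, the gaps within the source are $R$ or $R^6$ times numbers independent of $R$. All other nonzero gaps are at least of order $R$, by the estimates of Section~\ref{sec:proof}.

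One softmax step from $\bar x(t)$ therefore differs from $\bar x(t+1)$ by $O(R^9e^{-\beta c_uR})$. Both trajectories stay among the configurations whose tokens have norm at most $2R^9$. On this convex set, the softmax step is Lipschitz with constant $O(R^{18})$. After $T_R=O(\log R)$ steps, the two trajectories differ by at most $\exp(O(\log^2R)-\beta c_uR)$, which tends to $0$. The desired bound hence holds for each $u$ once $R$ is large. Dominated convergence, along integer values of $R$, gives the first claim.

The second claim is standard; compare~\cite[Proposition~5.1]{AGR}. The tokens stay in their initial convex hull, so all weights in~\eqref{eq:softmax} are bounded below. The diameters of the nested hulls then decrease geometrically.
\end{proof}

\section{Future directions}

1) Our prompts enumerate all possible outcomes, and their norms are very large. It would be useful to know which targets can be reached with prompts of polynomial length and moderate norm. The least possible number of additional coordinates is also open; we have only shown that it lies between $1$ and $29$.

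2) We let the prompt determine the limiting polytope $K$. The reachability problem of~\cite{CCG}, in which $K$ is prescribed, is not settled by our results.

3) The routing relies on tokens of very different norms, and on prompt tokens attending to the inputs. The construction therefore does not apply when tokens are projected on the sphere at each layer, or when the prompt precedes the inputs under a causal mask. We do not know whether identity weights remain universal in these settings, with causal targets in the second one.

\begin{thebibliography}{99}

\bibitem{AFZ} A. Alcalde, G. Fantuzzi, and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602, 2024.

\bibitem{AGR} A. Alcalde, B. Geshkovski, and D. Ruiz-Balet. Attention's forward pass and Frank-Wolfe. arXiv:2508.09628, 2025.

\bibitem{CCG} H. Cimeti\`ere, M. T. Chiri, and B. Gharesifard. Localmax dynamics for attention in Transformers and its asymptotic behavior. arXiv:2509.15958, 2025.

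\bibitem{FHP} T. Furuya, M. V. de Hoop, and G. Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

\bibitem{GLPR} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{HL} A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

\bibitem{Hu} J. Y.-C. Hu, W.-P. Wang, A. Gilani, C. Li, Z. Song, and H. Liu. Fundamental limits of prompt tuning transformers: universality, capacity and efficiency. arXiv:2411.16525, 2024.

\bibitem{MB} S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

\bibitem{Nakada} R. Nakada, W. Ji, T. Cai, J. Zou, and L. Zhang. A theoretical framework for prompt engineering: approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.

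\bibitem{PTB} A. Petrov, P. H. S. Torr, and A. Bibi. Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753, 2024.

\bibitem{SHT} C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{Vaswani} A. Vaswani, N. Shazeer, N. Parmar, J. Uszkoreit, L. Jones, A. N. Gomez, \L. Kaiser, and I. Polosukhin. Attention is all you need. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{Wang} Y. Wang, J. Chauhan, W. Wang, and C.-J. Hsieh. Universality and limitations of prompt tuning. arXiv:2305.18787, 2023.

\bibitem{Yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? In \emph{International Conference on Learning Representations}, 2020.

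\end{thebibliography}

\end{document}
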